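# Large dimensional improved Spearman's rank correlation matrices: The threshold for positive definiteness and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's improved Spearman's correlation matrix is unbiased, but it is not a Gram matrix. We determine when it is positive definite. For $n$ observations of $p$ independent variables, this happens with probability $F_1((n-2\sqrt n-p)/n^{1/6})+o(1)$, where $F_1$ is the Tracy–Widom distribution function. When the variables form independent groups of bounded size, the threshold moves to $n-2\sqrt{\theta n}$, where $\theta$ is an explicit function of the population Spearman and Kendall matrices. We also count the negative eigenvalues and find a second Tracy–Widom transition at $n+2\sqrt{\theta n}$. As applications, we obtain the law of the smallest eigenvalue and show that Gaussian dependence always lowers the threshold.

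## 1 Introduction

Rank correlation matrices need no moment assumptions, and much is known about their spectra when the dimension $p$ is proportional to the sample size $n$. For Spearman's matrix $\rho_n$ of independent variables, Bai and Zhou (2008) proved the Marčenko–Pastur law. Bao et al. (2015) proved a central limit theorem (CLT) for polynomial spectral statistics, and Bao (2019a) proved the Tracy–Widom law for the largest eigenvalue. For Kendall's matrix, see Bandeira et al. (2017), Bao (2019b) and Bousseyroux et al. (2025).

The matrix $\rho_n$ is biased. Hoeffding (1948) removed the bias by passing to a U-statistic of order 3, the improved Spearman's matrix $\tilde\rho_n$. Wu and Wang (2022) found its limiting spectral distribution. Chen and Wang (2024) proved a CLT for its linear spectral statistics and proposed an independence test based on Stein's loss, that is, on $\log\det\tilde\rho_n$. This loss is meaningful only for positive definite matrices, and $\tilde\rho_n$ can be indefinite. So we ask: *how many variables can be included before $\tilde\rho_n$ stops being positive definite?*

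For independent variables and $p/n\to y\in(0,1)$, the eigenvalue bounds used by Chen and Wang (2024) give positive definiteness with probability tending to one. For $p\ge n$, a rank argument excludes it. To our knowledge, the range in between has not been studied.

The answer depends on the lower spectral edge of $\rho_n$ when $n-p$ is of order $\sqrt n$. This regime lies between the usual soft edge and the hard edge studied by Tao and Vu (2010). For Gaussian matrices it was treated by Deift et al. (2016) in the complex case, and only recently by Li et al. (2026) in the real case. The edge universality theorem of Chen and Lyu (2026) allows dependent coordinates, but it concerns the largest eigenvalue and excludes $p/n\to1$.

In this paper, we compare $\tilde\rho_n$ with a shifted Wishart matrix in this regime. We follow the resolvent comparison method (Erdős and Yau, 2017) and replace whole columns at a time, as in Pillai and Yin (2012) and Bao (2019a). Two properties of ranks make this possible. Removing two observations changes the remaining ranks very little, which yields entrywise resolvent bounds. Exchangeability then fixes all moments of the relevant quadratic forms to the accuracy required.

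Our contributions are the following.

1. We locate the loss of positive definiteness at $p=n-2\sqrt n$. The transition has width $n^{1/6}$ and a Tracy–Widom profile.
2. We count the negative eigenvalues. At $p=n$ there are about $2\sqrt n/\pi$ of them. The number of positive eigenvalues reaches its maximum $n-1$ at a second transition, near $p=n+2\sqrt n$.
3. We allow arbitrary nondegenerate dependence within groups of bounded size. It enters all these results through a single constant.

Section 2 collects the tools. Section 3 states the main results, Section 4 gives applications, and Section 5 discusses what remains open. The proofs are in Section 6 and the Appendix.

## 2 Preliminary result in RMT

For a real symmetric matrix $B$, let $\mathcal N(B,x)$ be the number of eigenvalues larger than $x$. Matrix inequalities are meant in the sense of quadratic forms. The count $\mathcal N(B,x)$ is monotone in $B$, and $\mathcal N(B,0)$ is invariant under congruence. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms.

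Put $N=n-1$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto $V=\mathbf 1_n^\perp$. Let $g$ be an $n\times p$ matrix of independent standard normal variables, independent of the data. Then
$$W=g^\top Pg$$
is a real Wishart matrix with $N$ degrees of freedom. Denote its nonzero eigenvalues by $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$.

Let $F_k$ be the limiting distribution function of the $k$th largest eigenvalue of the Gaussian orthogonal ensemble under the standard edge scaling. Each $F_k$ is continuous, and $F_1$ is the Tracy–Widom law.

**Lemma 2.1.** *Let $r=\min(p,N)$, and suppose that $d=|N-p|$ is of exact order $\sqrt n$. For each fixed $k$,*
$$r(d/2)^{-4/3}\left\{(\sqrt N-\sqrt p)^2-\lambda_{(k)}\right\}\xrightarrow{d}F_k .$$

The convergence of the corresponding point process is Theorem 1 of Li et al. (2026) with $\beta=1$. To identify its $k$th point we also need tightness of the rescaled $\lambda_{(1)}$, which we check in the Appendix.

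We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If $T_j$ are independent $s\times s$ matrices with $0\le T_j\le aI$, then
$$\mathbb P\Big(\Big\|\sum_jT_j\Big\|\ge2\Big\|\sum_j\mathbb ET_j\Big\|+t\Big)\le s\,e^{-t/a}.\tag{2.1}$$

An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\varepsilon\zeta$ with high probability for every $\varepsilon>0$. Such bounds are uniform in all indices.

## 3 Main result

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with continuous marginals, and put $A_{ik}=\operatorname{sign}(X_i-X_k)$, coordinate by coordinate. With $\sum^*$ denoting summation over distinct indices, the Kendall, improved Spearman and Spearman matrices are
$$K_n=\frac{\sum^*_{i,k}A_{ik}A_{ik}^\top}{n(n-1)},\qquad \tilde\rho_n=\frac{3\sum^*_{i,k,l}A_{ik}A_{il}^\top}{n(n-1)(n-2)},\qquad \rho_n=\frac{3K_n+(n-2)\tilde\rho_n}{n+1}.$$

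### 3.1 Cyclic order matrix

Each coordinate of $A_{ikl}=A_{ik}+A_{kl}+A_{li}$ equals $\pm1$ and records the cyclic order of three observations. Define
$$Q_n=\binom n3^{-1}\sum_{i<k<l}A_{ikl}A_{ikl}^\top .$$
Its entries are the coefficient of Daniels (1950); see also Fisher and Lee (1982). Expanding the product gives $Q_n=3K_n-2\tilde\rho_n$, and hence
$$n\tilde\rho_n=(n+1)\rho_n-Q_n.\tag{3.1}$$
Since $Q_n\ge0$ and $\rho_n$ has rank at most $N$, the *deficiency*
$$D_n=\min(p,N)-\mathcal N(\tilde\rho_n,0)$$
is nonnegative. The matrix $\tilde\rho_n$ is positive definite exactly when $p\le N$ and $D_n=0$.

Let $\Sigma=\mathbb E\tilde\rho_n$ and $\Sigma_\tau=\mathbb EK_n$ be the population Spearman and Kendall matrices, and let $\Gamma=\mathbb EQ_n=3\Sigma_\tau-2\Sigma$. The law of $X_1$ may depend on $n$.

**Assumption A.** There are constants $b\ge1$ and $\kappa\in(0,1]$ such that the coordinates of $X_1$ split into mutually independent groups of size at most $b$, and $\Sigma\ge\kappa I$, $\Gamma\ge\kappa I$.

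The relevant constant is
$$\theta=\frac1p\operatorname{tr}(\Sigma^{-1}\Gamma)=\frac3p\operatorname{tr}(\Sigma^{-1}\Sigma_\tau)-2 .$$
Since $\kappa I\le\Sigma\le bI$ and $\operatorname{tr}\Gamma=p$, we have $1/b\le\theta\le1/\kappa$. For independent coordinates, $\Sigma=\Gamma=I$ and $\theta=1$.

### 3.2 Positive definiteness

**Theorem 3.1.** *Under Assumption A, for every sequence $p=p(n)\ge1$ and every fixed $k\ge1$,*
$$\mathbb P(D_n<k)=F_k\left(\frac{|n-p|-2\sqrt{\theta n}}{(\theta n)^{1/6}}\right)+o(1)\tag{3.2}$$
*as $n\to\infty$. In particular,*
$$\mathbb P(\tilde\rho_n\text{ is positive definite})=F_1\left(\frac{n-p-2\sqrt{\theta n}}{(\theta n)^{1/6}}\right)+o(1).\tag{3.3}$$

**Remark 3.1.** The location of the threshold can be guessed from (3.1). For independent coordinates, $Q_n$ is close to $I$, and the lower edge of $n\rho_n$ should be near $(\sqrt n-\sqrt p)^2$. The two balance when $|n-p|\approx2\sqrt n$.

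**Remark 3.2.** No other unbiased estimator avoids the problem. By completeness of the order statistic (Fraser, 1954), an estimator that is unbiased for $\Sigma$ under all absolutely continuous laws becomes $\tilde\rho_n$ when averaged over permutations of the sample. This averaging preserves positive definiteness.

### 3.3 Negative eigenvalues

Define
$$\omega(t)=\frac1\pi\left(\sqrt{4-t^2}-t\arccos\frac t2\right)\quad(0\le t\le2),\qquad\omega(t)=0\quad(t>2).$$

**Theorem 3.2.** *Under Assumption A, for every sequence $p=p(n)\ge1$,*
$$\frac{D_n}{\sqrt{\theta n}}-\omega\left(\frac{|n-p|}{\sqrt{\theta n}}\right)\to0\quad\text{in probability}.$$
*If $|n-p|=O(\sqrt n)$, the number of negative eigenvalues of $\tilde\rho_n$ is $(p-n)_++D_n+o_P(\sqrt n)$.*

**Remark 3.3.** The function $|t|+2\omega(|t|)$ coincides with the Vershik–Kerov–Logan–Shepp limit shape of random Young diagrams.

### 3.4 Comparison with Wishart matrices

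Theorem 3.1 follows from a comparison that holds almost down to the scale $n^{-1/2}$, well below the edge scale $n^{-1/3}$ of Lemma 2.1. Put $\Gamma_x=\Gamma+xI$ and $\theta_x=p^{-1}\operatorname{tr}(\Sigma^{-1}\Gamma_x)$.

**Theorem 3.3.** *Let Assumption A hold, and fix $M\ge2$ and $\varepsilon\in(0,1/6)$. Suppose that $|n-p|\le M\sqrt n$, $|x|\le M$ and $\Gamma_x\ge M^{-1}I$. For $n\ge n_0(b,\kappa,M,\varepsilon)$ and every integer $k$,*
$$\begin{aligned}\mathbb P\big(\mathcal N(W,\theta_x+n^{-1/2+\varepsilon})\ge k\big)-n^{-\varepsilon/10}&\le\mathbb P\big(\mathcal N(n\tilde\rho_n,x)\ge k\big)\\&\le\mathbb P\big(\mathcal N(W,\theta_x-n^{-1/2+\varepsilon})\ge k\big)+n^{-\varepsilon/10}.\end{aligned}$$

## 4 Application

Consider first the null hypothesis of independence. By (3.3), Stein's loss of $\tilde\rho_n$ is defined with probability tending to one if and only if
$$(n-2\sqrt n-p)/n^{1/6}\to+\infty .$$
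For $n=10^4$, the limiting formula falls from $0.99$ at $p\approx9790$ to $0.01$ at $p\approx9818$.

Past the threshold, one can restore positivity by adding a multiple of the identity. The next result says how much is needed.

**Theorem 4.1.** *If the coordinates are independent and $(n-p)/\sqrt n\to\gamma\in(0,\infty)$, then*
$$(2/\gamma)^{4/3}n^{1/3}\left\{(\sqrt n-\sqrt p)^2-1-n\lambda_{\min}(\tilde\rho_n)\right\}\xrightarrow{d}F_1 .$$

For $\gamma<2$, the required ridge is therefore asymptotic to $(1-\gamma^2/4)/n$, with fluctuations of order $n^{-4/3}$.

We next examine the effect of dependence.

**Theorem 4.2.** *For every nonsingular Gaussian copula, $\theta\ge1$, with equality only for independent coordinates.*

As an example, take independent pairs, each with population Spearman correlation $\varrho$ and Kendall correlation $\tau$. Then
$$\theta=1+\frac{3\varrho(\varrho-\tau)}{1-\varrho^2}.$$
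Gaussian pairs with correlation $0.9$ have $\theta\approx3.33$, so the threshold is about $n-3.65\sqrt n$.

Other copulas can raise the threshold. For $U$ uniform, the pair $(U,\,U+t\bmod1)$ has $\varrho=1-6t(1-t)$ and $\tau=1-4t(1-t)$, so $\theta=1/(1+\varrho)$. Mixing in a small amount of the independence copula makes Assumption A hold. Thus $\theta$ can be arbitrarily close to the lower bound $1/2$ for pairs.

## 5 Discussion

Outside two windows of width of order $n^{1/6}$, the following holds with probability tending to one.

- For $p<n-2\sqrt{\theta n}$, the matrix $\tilde\rho_n$ is positive definite.
- For $|p-n|<2\sqrt{\theta n}$, it has fewer than $\min(p,n-1)$ positive eigenvalues, and $\omega$ describes the shortfall.
- For $p>n+2\sqrt{\theta n}$, it has exactly $n-1$ positive eigenvalues.

Our proof uses independence between groups. We have not proved the same formulas for weakly dependent models such as autoregressive copulas. The fluctuations of $D_n$ between the two transitions, and the CLT for $\log\det\tilde\rho_n$ near the first, are also left open.

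## 6 Proof

### 6.1 Proof outline and deduction of the theorems

We work under the hypotheses of Theorem 3.3, enlarging $M$ when convenient. Since only ranks matter, we take the marginals to be uniform on $[0,1]$. Fix $\delta\in(0,1/18)$ and set
$$\psi=n^{-\delta/2},\qquad\ell=n^{-1/2+2\delta}.$$
Constants $c,C$ may depend on $b,\kappa,M,\delta$.

Let $Z$ be the $n\times p$ matrix with rows $c_n\sum_kA_{ik}^\top$, where $c_n^2=3/\{n(n^2-1)\}$. Then $\rho_n=Z^\top Z$. Define
$$S=\Gamma_x^{-1/2}\Sigma\Gamma_x^{-1/2},\qquad Y^{\rm R}=Z\Gamma_x^{-1/2},\qquad Y^{\rm G}=n^{-1/2}PgS^{1/2}.$$
The matrix $S$ is block diagonal with blocks $S_j$. It satisfies $cI\le S\le CI$ and $p^{-1}\operatorname{tr}S^{-1}=\theta_x$.

We call $Y$ *mixed* if, for each group $j$, its block of columns $Y_j$ is taken from either $Y^{\rm R}$ or $Y^{\rm G}$. The blocks are independent, each has exchangeable rows, and $PY=Y$. With $\hat S_j=Y_j^\top Y_j$,
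$$\|Y_j\|_{\max}\prec n^{-1/2},\qquad\|\hat S_j-S_j\|\prec n^{-1/2},\qquad\mathbb E\hat S_j=S_j+O(n^{-1}).\tag{6.1}$$
For rank blocks this follows from (3.1) and the exponential inequality for bounded U-statistics (Hoeffding, 1963).

On $V\oplus\mathbb R^p$, for $\eta=\operatorname{Im}w>0$, define
$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad R=(H-w)^{-1}=\begin{pmatrix}G&*\\ *&\underline G\end{pmatrix},\qquad m=\frac1N\operatorname{tr}G .$$
We regard $G$ as an $n\times n$ matrix with $G=PGP$. The spectral domain is
$$\mathcal D=\{w:\ M^{-1}\le\sqrt n\,|w|\le M,\ \ \eta\ge n^{-1+\delta}\}.$$
On $\mathcal D$ we have $(n\eta)^{-1/2}\le\psi$ and $|w|\le\psi$.

The proof rests on four lemmas. The first replaces $Q_n$ by its mean.

**Lemma 6.1.** *For every $\varepsilon'>0$ and large $n$, $\mathbb E\|Q_n-\Gamma\|\le n^{-1/2+\varepsilon'}$.*

The second controls the resolvent.

**Lemma 6.2.** *Let $Y$ be mixed, possibly with one block deleted. With high probability, $c\le|m|\le C$ on $\mathcal D$. Moreover,*
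$$\sup_{\mathcal D}\Big|m^2+\frac{N-p}{Nw}m+\theta_x\Big|\prec\psi,\qquad\sup_{\mathcal D}\|G-mP\|_{\max}\prec\psi.\tag{6.2}$$

The third replaces ranks by Gaussian variables.

**Lemma 6.3.** *Let $Y,Y'$ be $Y^{\rm R},Y^{\rm G}$ in either order. For large $n$, all $t\in[1/2,3/2]$ and all integers $k$,*
$$\mathbb P\big(\mathcal N(nY^\top Y,t+\ell)\ge k\big)\le\mathbb P\big(\mathcal N(nY'^\top Y',t)\ge k\big)+n^{-\delta/3}.$$

The fourth replaces $S^{-1}$ by its average eigenvalue.

**Lemma 6.4.** *With high probability, for all $|t-1|\le2\ell$,*
$$\mathcal N(W,\theta_x+C\ell)\le\mathcal N(W-tS^{-1},0)\le\mathcal N(W,\theta_x-C\ell).$$

*Proof of Theorem 3.3.* Take $\delta=\varepsilon/3$ and $Y=Y^{\rm R}$. By (3.1),
$$\Gamma_x^{-1/2}(n\tilde\rho_n-xI)\Gamma_x^{-1/2}=(n+1)Y^\top Y-I-\Gamma_x^{-1/2}(Q_n-\Gamma)\Gamma_x^{-1/2}.$$
By Lemma 6.1, the last term has norm at most $\ell/2$ with probability at least $1-n^{-\delta}$. On this event,
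$$\mathcal N(nY^\top Y,1+\ell)\le\mathcal N(n\tilde\rho_n,x)\le\mathcal N(nY^\top Y,1-\ell).\tag{6.3}$$
The same bounds hold if eigenvalues equal to $x$ are also counted.

Lemma 6.3 replaces $Y^{\rm R}$ by $Y^{\rm G}$ and the levels $1\pm\ell$ by $1\pm2\ell$. For $Y^{\rm G}$, congruence gives
$$\mathcal N(nY^\top Y,t)=\mathcal N(S^{1/2}WS^{1/2},t)=\mathcal N(W-tS^{-1},0).$$
Lemma 6.4 completes the proof. ∎

*Proof of Theorem 3.1.* By passing to subsequences, we may assume that the argument of $F_k$ in (3.2) tends to some $s\in[-\infty,\infty]$. We may also assume that $|n-p|/\sqrt n$ is bounded or tends to infinity.

In the bounded case, Theorem 3.3 with $x=0$ places $\mathbb P(D_n<k)$, up to $o(1)$, between the two probabilities
$$\mathbb P(\lambda_{(k)}>\theta\pm n^{-1/2+\varepsilon}).$$
If $s$ is finite, then
$$(\sqrt N-\sqrt p)^2=\theta+(s+o(1))\theta^{2/3}n^{-1/3},\qquad (d/2)^{4/3}/r\sim\theta^{2/3}n^{-1/3}.$$
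Since $\varepsilon<1/6$, both probabilities tend to $F_k(s)$ by Lemma 2.1. The cases $s=\pm\infty$ follow because, by interlacing, $\lambda_{(k)}$ is stochastically increasing in $|N-p|$ on each side of $p=N$.

Now let $|n-p|/\sqrt n\to\infty$. Add independent coordinates if $p<n$, or delete coordinates if $p>n$, until $|n-p|=\lceil3\sqrt{n/\kappa}\,\rceil$. This preserves Assumption A, and by interlacing it cannot decrease $D_n$. The new value of $\theta$ is at most $1/\kappa$, so the bounded case gives $\mathbb P(D_n=0)\to1$. This proves (3.2).

Formula (3.3) is the case $k=1$ when $p\le N$. When $p\ge n$, its left side is zero and its right side tends to zero. ∎

*Proof of Theorem 3.2.* Theorem 3.1 covers the case $|n-p|/\sqrt n\to\infty$. Otherwise, pass to a subsequence along which $(N-p)/\sqrt n\to\gamma\in\mathbb R$ and $\theta\to\theta_*$.

Take $x=0$ and $Y=Y^{\rm R}$, and let $\sigma_1^2,\dots,\sigma_N^2$ be the eigenvalues of $nYY^\top$ on $V$. The measure
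$$\mu_n=\frac{\sqrt n}{2N}\sum_{i=1}^N(\delta_{\sigma_i}+\delta_{-\sigma_i})$$
has Stieltjes transform $m(z/\sqrt n)$. For $z\in\mathbb C^+$, the equation $m^2+(\gamma/z)m+\theta_*=0$ has no real root, and the product of its roots is positive. So exactly one root lies in $\mathbb C^+$. By (6.2), $m(z/\sqrt n)$ converges to it in probability.

By Stieltjes inversion, $\mu_n$ converges vaguely in probability to
$$\gamma_+\delta_0+\frac1{2\pi}\sqrt{(4\theta_*-\gamma^2/u^2)_+}\,du .$$
This measure gives $[-1,1]$ the mass $\gamma_++\sqrt{\theta_*}\,\omega(|\gamma|/\sqrt{\theta_*})$ and has no atoms at $\pm1$. The first assertion follows from (6.3) and the identity $N-\mathcal N(\tilde\rho_n,0)=(N-p)_++D_n$.

The two outer terms in (6.3) differ by $o_P(\sqrt n)$. Hence $\tilde\rho_n$ has $o_P(\sqrt n)$ zero eigenvalues, which gives the second assertion. ∎

### 6.2 Proof of Lemma 6.2

Deleting a block changes $p$ by $O(1)$ and $\theta_x$ by $O(1/n)$, so the same proof covers that case. We use the identities
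$$R^*R=\frac{\operatorname{Im}R}{\eta},\qquad\operatorname{tr}\underline G=Nm+\frac{N-p}{w}.\tag{6.4}$$
The first gives $\|G\|_F^2\le N|m|/\eta$.

We also use a consequence of Schur's formula. If $H$ is compressed to a subspace of codimension $q$, the new resolvent differs from the compression of $R$ by a matrix of rank at most $q$ and norm at most $2/\eta$.

It suffices to prove bounds at each fixed $w$. A polynomially fine grid and Lipschitz continuity then make them simultaneous on $\mathcal D$.

**Step 1. The equation for $m$.**

A superscript $(j)$ indicates that block $j$ is deleted. Schur's formula gives
$$-(\underline G_{jj})^{-1}=w+Y_j^\top G^{(j)}Y_j .$$
The matrix $G^{(j)}-m^{(j)}P$ is traceless and independent of $Y_j$. By exchangeability and (6.1), we may apply Lemma A.2(i) to $Y_j\hat S_j^{-1/2}$. With Markov's inequality, this gives
$$\|Y_j^\top G^{(j)}Y_j-m^{(j)}\hat S_j\|\prec n^{-1}\|G^{(j)}\|_F\le|m^{(j)}|^{1/2}\psi .$$
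Since $|m-m^{(j)}|\le C\psi^2$, it follows that
$$-(\underline G_{jj})^{-1}=mS_j+O_\prec\big((1+|m|)\psi\big).\tag{6.5}$$

Fix any $c_0>0$. At points where $|m|\ge c_0$, inversion gives
$$\underline G_{jj}=-m^{-1}\big(S_j^{-1}+O_\prec(\psi)\big).\tag{6.6}$$
Summing the traces and using (6.4) proves the first estimate in (6.2) at these points. The coefficient $(N-p)/(Nw)$ is bounded, and $\theta_x$ is bounded above and below. Hence, with high probability,
$$|m|\ge c_0\quad\Longrightarrow\quad c_1\le|m|\le C_1,\tag{6.7}$$
where $c_1$ and $C_1$ do not depend on $c_0$.

At $w_0=\mathrm i n^{-1/2}$, the matrix $-\mathrm i\underline G$ is real and positive definite. By (6.4) and (6.5),
$$N(|m|+C)\ge|\operatorname{tr}\underline G|\ge\frac p{\max_j\|(\underline G_{jj})^{-1}\|}\ge\frac p{C|m|+o(1)} .$$
Thus $|m(w_0)|\ge c_2>0$ with high probability. Choose $c_0<\min(c_1,c_2)$. Since $\mathcal D$ is connected, (6.7) and continuity give $c_1\le|m|\le C_1$ throughout $\mathcal D$. In particular, (6.6) and the first estimate in (6.2) hold on all of $\mathcal D$.

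**Step 2. Removing two observations.**

Let $V'=\{v\in V:v_1=v_2=0\}$, with projection $P'$. Put
$$E_0=(Pe_1,Pe_2),\qquad E=E_0(E_0^\top E_0)^{-1/2}.$$
The columns of $E$ form an orthonormal basis of $V\ominus V'$, and $E_0^\top E_0=I_2+O(1/n)$. Let $R'$ and $\underline G'$ be the resolvent and its lower block for $P'Y$, on $V'\oplus\mathbb R^p$. Then
$$-(E^\top GE)^{-1}=w+E^\top Y\underline G'Y^\top E.\tag{6.8}$$
Because of the ranking, $E^\top Y$ and $\underline G'$ are dependent. We approximate them by independent quantities.

Define a $2\times p$ matrix $\Xi$ as follows. On rank blocks, its row $i$ agrees with $\sqrt{3/n}\,(2X_i-\mathbf 1_p)^\top\Gamma_x^{-1/2}$. On Gaussian blocks, it agrees with row $i$ of $n^{-1/2}gS^{1/2}$. The two rows are independent and centered, with independent blocks and covariance $S/n$.

By Hoeffding's inequality and Gaussian tail bounds, the entries of $\Xi$ differ from those of the first two rows of $Y$ by $O_\prec(1/n)$. Therefore
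$$\|E^\top Y-\Xi\|\prec n^{-1/2}.\tag{6.9}$$

Next write $P'Y=Y^\circ+\Delta$. On rank blocks, $\Delta$ is the contribution of the terms $k=1,2$ in the definition of $Z$. On Gaussian blocks, $\Delta$ is zero. Then $Y^\circ$ is independent of $\Xi$.

The blocks $\Delta_j$ are independent and satisfy $\|\Delta_j\|_F\le C/n$. The matrix $\mathbb E\Delta_j\Delta_j^\top$ has range in $V'$ and is invariant under permutations of $3,\dots,n$. It is thus a multiple of $P'$, of norm at most $Cn^{-3}$. By (2.1),
$$\|\Delta\|\prec n^{-1}.$$

**Step 3. The entries of $G$.**

Let $R^\circ$ and $\underline G^\circ$ correspond to $Y^\circ$. Since $\|\Delta\|/\eta\prec\psi^2$, the Neumann series gives, with high probability,
$$R'=R^\circ+R^\circ BR^\circ,\qquad\|B\|\prec n^{-1},\qquad\|R^\circ\|_F\le2\|R'\|_F.\tag{6.10}$$
Step 1 and the rank bound give $|\operatorname{tr}R'|\le Cn$, so $\|R'\|_F\le Cn\psi$ by (6.4). Using (6.10), the rank bound and (6.6), we get
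$$\frac1n\operatorname{tr}S\underline G^\circ=\frac1n\operatorname{tr}S\underline G+O_\prec(\psi^2)=-\frac1m+O_\prec(\psi).$$
Lemma A.1, applied conditionally on $Y^\circ$ to the independent blocks of $\Xi$, yields
$$\Xi\underline G^\circ\Xi^\top=-m^{-1}I_2+O_\prec(\psi).$$

Regard the columns of $\Xi^\top$ and $Y^\top E$ as vectors in $V'\oplus\mathbb R^p$. The last display and (6.4) give $\|R^\circ\Xi^\top\|\prec\eta^{-1/2}$. By (6.9), the same bound holds for $\|R^\circ Y^\top E\|$. Consequently, (6.9) and (6.10) give
$$\|E^\top Y\underline G'Y^\top E-\Xi\underline G^\circ\Xi^\top\|\prec(n\eta)^{-1/2}+(n\eta)^{-1}\le2\psi .$$

Substitution in (6.8) gives $E^\top GE=mI_2+O_\prec(\psi)$. So the upper left $2\times2$ corner of $G-mP$ is $O_\prec(\psi)$. Exchangeability and a union bound finish the proof. ∎

### 6.3 Proof of Lemma 6.3

**Step 1. Smoothing.**

Choose a smooth nondecreasing function $\phi$ that equals $0$ below $\sqrt{t/n}$ and $1$ above $\sqrt{(t+\ell)/n}$, with
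$$\|\phi^{(s+1)}\|_{L^1}\le C_sn^{(1-2\delta)s}\qquad(s\ge0).$$
Let $\chi$ be a translate of a fixed smooth nondecreasing function, equal to $0$ below $k-1$ and to $1$ above $k$. With $\Phi(Y)=\operatorname{tr}\phi(H)$,
$$\mathbf 1\{\mathcal N(nY^\top Y,t+\ell)\ge k\}\le\chi(\Phi(Y))\le\mathbf 1\{\mathcal N(nY^\top Y,t)\ge k\}.$$
There are $O(n)$ blocks. It therefore suffices to show that changing the type of one block $Y_j$ of a mixed matrix changes $\mathbb E\chi(\Phi(Y))$ by $O_\prec(\psi/n)$.

Let $q$ be the size of this block. For the rest of the proof, $G$ and $m$ refer to $Y^{(j)}$. We condition on $Y^{(j)}$, assuming that it satisfies the bounds of Lemma 6.2.

**Step 2. The increment due to one block.**

Define
$$h(w)=\operatorname{Im}\operatorname{tr}\log(w+Y_j^\top GY_j),$$
using the principal logarithm. The matrix inside has positive definite imaginary part, so $h$ is harmonic on $\mathbb C^+$ and $0<h<q\pi$. Its determinant is $\det(w-H)/\det(w-H^{(j)})$. Matching the branches as $w\to\mathrm i\infty$, we obtain
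$$h(w)=\sum_i\arg(w-\lambda_i(H))-\sum_i\arg(w-\lambda_i(H^{(j)})).$$
Hence the function
$$J(y)=\frac1\pi\int\phi'(u)h(u+\mathrm iy)\,du$$
satisfies $J(0+)=\Phi(Y)-\Phi(Y^{(j)})$.

Fix an even integer $s\ge2/\delta$. Harmonicity and integration by parts give $|J^{(s)}(y)|\le q\|\phi^{(s+1)}\|_{L^1}$ for $y>0$. The $s$th finite difference of $J$ with step $\eta_0=n^{-1+\delta}$ is therefore $O(n^{-2})$, that is,
$$J(0+)=\sum_{a=1}^s(-1)^{a-1}\binom saJ(a\eta_0)+O(n^{-2}).$$
So there is a deterministic real signed measure $\nu$ on $\mathcal D$, of bounded total variation, such that
$$\Phi(Y)=\Phi(Y^{(j)})+\int h\,d\nu+O(n^{-2}).\tag{6.11}$$

**Step 3. Expansion.**

We restrict to the event that the two norms in (6.1) are at most $n^{-1/2+\varepsilon'}$, with $\varepsilon'>0$ arbitrarily small. This event is invariant under row permutations of $Y_j$. It has high probability, so the restriction changes the expectations below by $O(n^{-2})$.

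Put $U=Y_j\hat S_j^{-1/2}$ and $A(w)=G/m-P$. Then
$$A=PAP,\qquad\operatorname{tr}A=0,\qquad\|A\|_{\max}\prec\psi .$$
We have
$$w+Y_j^\top GY_j=m\hat S_j^{1/2}(I+B)\hat S_j^{1/2},\qquad B=\frac wm\hat S_j^{-1}+U^\top AU .$$
By Lemma A.2(i) and a grid argument, $\sup_{\mathcal D}\|B\|\prec\psi$.

For $\tau\in[0,1]$, the matrix $m\hat S_j^{1/2}(I+\tau B)\hat S_j^{1/2}$ has positive definite imaginary part, by convexity. Following the logarithm continuously from $\tau=0$ gives
$$h=q\arg m+\operatorname{Im}\operatorname{tr}\log(I+B).$$

Let $B_0=(w/m)S_j^{-1}+U^\top AU$. Since $|w|\le Mn^{-1/2}$, (6.1) gives $\|B-B_0\|\prec n^{-1}$ and
$$\operatorname{tr}\log(I+B)=\operatorname{tr}\log(I+B_0)-\frac wm\operatorname{tr}\{S_j^{-2}(\hat S_j-S_j)\}+O_\prec(\psi/n).$$
Thus (6.11) becomes $\Phi(Y)=\Phi_0+T_0+T_1+O_\prec(\psi/n)$, where $\Phi_0$ depends only on $Y^{(j)}$ and
$$T_0=\operatorname{Im}\int\operatorname{tr}\log(I+B_0)\,d\nu,\qquad T_1=-\operatorname{tr}\{S_j^{-2}(\hat S_j-S_j)\}\operatorname{Im}\int\frac wm\,d\nu .$$
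As $T_0\prec\psi$ and $T_1\prec n^{-1}$,
$$\chi(\Phi(Y))=\chi(\Phi_0+T_0)+\chi'(\Phi_0)T_1+O_\prec(\psi/n).\tag{6.12}$$

**Step 4. Matching the moments.**

By the last estimate in (6.1), the conditional mean of $T_1$ is $O(n^{-3/2})$ for either type of block.

In the first term of (6.12), expand $\chi$ and the logarithm to a fixed order large enough that the remainder is $O_\prec(n^{-2})$. The result is a constant plus finitely many integrals, against products of $\nu$, of monomials
$$\prod_{l=1}^v(U^\top A_lU)_{\alpha_l\beta_l},\qquad v\ge1,\quad A_l\in\{A(w_l),\overline{A(w_l)}\}.$$
The constant and all coefficients are bounded and depend only on $Y^{(j)}$.

For either type of block, $U$ has the same law as $\Pi U$, where $\Pi$ is an independent uniform permutation matrix. By Lemma A.2(ii), the conditional mean of each monomial is the same for both types up to $O_\prec(\psi^v/n)$. Since $v\ge1$, this is $O_\prec(\psi/n)$, as required in Step 1. ∎

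### 6.4 Proof of Lemma 6.4

Apply Lemma 6.2 with $S=I$ and all blocks Gaussian. For $w=\sqrt{z/n}$, we have $\operatorname{tr}\underline G=\sqrt{nz}\operatorname{tr}(W-z)^{-1}$. Hence, with high probability,
$$|\operatorname{tr}(W-z)^{-1}|\le C\sqrt n$$
at $z=-1$ and at $z=\theta_x+\mathrm iy$ for all $\ell\le y\le1$. Taking imaginary parts for $y\le1$, and using $z=-1$ for $y>1$, we get
$$\#\{i:|\lambda_i(W)-\theta_x|\le y\}\le C\sqrt n\,y\qquad(y\ge\ell).\tag{6.13}$$
Also $\|W\|\le Cn$ with high probability.

Write $W=O\Lambda O^\top$, with $O$ Haar distributed and independent of the diagonal matrix $\Lambda$. Condition on a $\Lambda$ satisfying these bounds, and put
$$B=O^\top(S^{-1}-\theta_xI)O,\qquad\Omega=|\Lambda-\theta_xI|+\ell I .$$
For a fixed unit vector $u$, the variable $u^\top Bu$ has mean zero. Concentration on the sphere gives $\mathbb P(|u^\top Bu|>a)\le Ce^{-cna^2}$. By a net argument, any fixed principal submatrix of $B$ of size at most $v$ has norm at most $C\sqrt{v/n}$, with probability at least $1-Ce^{-v}$.

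Let $y_k=2^k\ell$ and $I_k=\{i:y_k\le\Omega_{ii}<2y_k\}$ for $k\ge0$. Only $O(\log n)$ of these sets are nonempty. By (6.13), $I_0\cup\dots\cup I_l$ has at most $C\sqrt n\,y_l$ elements, and $\sqrt n\,y_l\ge n^{2\delta}$. So with high probability, for all $k\le l$,
$$\frac{\|B_{I_kI_l}\|}{\sqrt{y_ky_l}}\le\frac{Cn^{-1/4}}{\sqrt{y_k}}\le Cn^{-\delta}.$$
Summing over $k$ and $l$ gives $\|\Omega^{-1/2}B\Omega^{-1/2}\|\le1/2$.

For $|t-1|\le2\ell$, the matrix $O^\top(W-tS^{-1})O$ therefore lies between the two diagonal matrices
$$\Lambda-\theta_xI\pm\left(\tfrac12|\Lambda-\theta_xI|+C\ell I\right).$$
Counting their positive entries proves the lemma. ∎

## Appendix A. Auxiliary lemmas

We use the following form of Hölder's inequality (cf. Finner, 1992). Let $f_1,\dots,f_v$ be functions of finitely many indices, with each index occurring in at least two of the functions. Then
$$\sum\prod_l|f_l|\le\prod_l\|f_l\|_{\ell^2}.\tag{A.1}$$
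To prove it, sum over one index at a time, using Hölder's inequality and $\|\cdot\|_{\ell^a}\le\|\cdot\|_{\ell^2}$ for $a\ge2$.

**Lemma A.1.** *Let $\zeta_1,\zeta_2,\dots$ be finitely many independent random vectors. For each set $I$ of one or two indices, let $h_I$ be a function of $(\zeta_i)_{i\in I}$ with mean zero in each variable separately. Suppose that the $h_I$ have uniformly bounded moments of every order. For deterministic $a_I$ and every integer $v\ge1$,*
$$\mathbb E\Big|\sum_Ia_Ih_I\Big|^{2v}\le C_v\Big(\sum_I|a_I|^2\Big)^v .$$
*In particular, let $\xi$ be a centered vector with independent blocks of bounded size and uniformly bounded moments of every order. Then $|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\prec\|B\|_F$ for deterministic $B$.*

*Proof.* Expand the moment. A term vanishes unless each of its indices occurs in at least two factors. There are boundedly many patterns of coinciding indices, and (A.1) bounds the sum for each pattern. For the last statement, group the quadratic form by blocks and pairs of blocks. ∎

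The next lemma is a higher order counterpart, for traceless matrices, of the covariance formula for quadratic forms of ranks in Chen and Wang (2024).

**Lemma A.2.** *Let $U_0$ be a deterministic real $n\times q$ matrix with $U_0^\top U_0=I$, $PU_0=U_0$ and $\|U_0\|_{\max}\le L/\sqrt n$. Let $U=\Pi U_0$, where $\Pi$ is a uniform permutation matrix. Let $A_1,\dots,A_v$ be complex matrices with $A_l=PA_lP$ and $\operatorname{tr}A_l=0$, where $2v\le n$. Put*
$$\mathcal M=\mathbb E\prod_{l=1}^v(U^\top A_lU)_{\alpha_{2l-1}\alpha_{2l}} .$$
*Then:*

*(i) $|\mathcal M|\le C_vL^{2v}\prod_l(\|A_l\|_F/n)$.*

*(ii) There is a number $\mathcal M_0$, not depending on $U_0$, such that $|\mathcal M-\mathcal M_0|\le C_vL^{2v}n^{-1}\prod_l\|A_l\|_{\max}$.*

*Proof.* The moment $\mathbb E\prod_{t=1}^{2v}\sqrt n\,U_{i_t\alpha_t}$ depends on $(i_t)$ only through the partition $\sigma$ of $\{1,\dots,2v\}$ that records which indices are equal. Call it $\mu(\sigma)$. By Möbius inversion,
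$$\mu(\sigma)=\sum_{\pi\le\sigma}c(\pi),$$
where $\pi\le\sigma$ means that $\pi$ refines $\sigma$. Each $c(\pi)$ is a fixed linear combination of the values of $\mu$ on refinements of $\pi$, so $|c(\pi)|\le C_vL^{2v}$. Therefore
$$\mathcal M=n^{-v}\sum_\pi c(\pi)T_\pi,\qquad T_\pi=\sum\prod_l(A_l)_{i_{2l-1}i_{2l}},$$
where the last sum is over all $(i_t)$ that are constant on the blocks of $\pi$.

If $\pi$ has a singleton, then $T_\pi=0$, since the row and column sums of $A_l$ vanish. If $\pi$ has a block $\{2l-1,2l\}$, then $T_\pi=0$, since $\operatorname{tr}A_l=0$. In all other cases (A.1) gives $|T_\pi|\le\prod_l\|A_l\|_F$. This proves (i).

For (ii), use $|T_\pi|\le n^{|\pi|}\prod_l\|A_l\|_{\max}$. A partition without singletons that is not a pairing has at most $v-1$ blocks, so its contribution is within the stated error.

If $\pi$ is a pairing, every refinement $\sigma$ has blocks of size one or two. Sampling $|\sigma|$ rows with and without replacement differ by $O_v(1/n)$ in total variation. Hence
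$$\mu(\sigma)=\prod_{I\in\sigma}\Big(\frac1n\sum_i\prod_{t\in I}\sqrt n\,(U_0)_{i\alpha_t}\Big)+O_v(L^{2v}/n).$$
The factor for a singleton is $0$, and the factor for $\{t,t'\}$ is $\mathbf 1\{\alpha_t=\alpha_{t'}\}$. Thus $c(\pi)$ does not depend on $U_0$, up to $O_v(L^{2v}/n)$. This proves (ii). ∎

*Proof of Lemma 6.1.* The diagonal blocks of $Q_n-\Gamma$ are bounded and are $O_\prec(n^{-1/2})$, by Hoeffding (1963). Since $\Gamma$ is block diagonal, it remains to bound $Q^{\rm off}$, the part of $Q_n$ outside these blocks. We adapt the decoupling argument for independent columns in Vershynin (2012).

The matrix $Q_n$ is the Gram matrix of the unit vectors
$$u_\alpha=\binom n3^{-1/2}\big((A_{ikl})_\alpha\big)_{i<k<l},\qquad\alpha=1,\dots,p .$$
The kernel $h(s,t)=\operatorname{sign}(s-t)-2(s-t)$ has mean zero in each uniform variable, and its linear part cancels around a cycle. For a deterministic vector $a$, we may therefore write
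$$\langle a,u_\alpha\rangle=\sum_{i<k}a_{ik}h(X_{i\alpha},X_{k\alpha}),\qquad\sum_{i<k}a_{ik}^2\le3(n-2)\binom n3^{-1}\|a\|^2 .$$
Lemma A.1 gives
$$\mathbb E\langle a,u_\alpha\rangle^2\le C\|a\|^2/n^2,\qquad\langle a,u_\alpha\rangle\prec\|a\|/n.\tag{A.2}$$

Let $\mathcal J$ be a union of groups. Given the data in $\mathcal J$, the matrices $T_j=Q_{\mathcal Jj}Q_{\mathcal Jj}^\top$, for groups $j$ outside $\mathcal J$, are independent. By (A.2), $\|T_j\|\prec1/n$, and the conditional mean of $T_j$ is at most $Cn^{-2}Q_{\mathcal J\mathcal J}$.

Truncate each $T_j$ at norm $n^{-1+\varepsilon'/2}$ and integrate (2.1). Since $1\le\|Q_n\|\le p$, the truncation error is negligible, and
$$\mathbb E\|Q_{\mathcal J\mathcal J^c}\|^2\le n^{-1+\varepsilon'}\mathbb E\|Q_n\| .$$
Now $Q^{\rm off}$ is twice the average, over all $\mathcal J$, of the matrix that retains only $Q_{\mathcal J\mathcal J^c}$ and its transpose. Thus $y=\mathbb E\|Q^{\rm off}\|$ satisfies $y^2\le4n^{-1+\varepsilon'}(b+y)$. This gives $y\le Cn^{-1/2+\varepsilon'/2}$. ∎

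*Proof of Lemma 2.1.* Put $\lambda_-=(\sqrt{r+d}-\sqrt r)^2$, which is of order one. Given the point process convergence of Li et al. (2026), it suffices to show that
$$\mathbb P\big(\lambda_{(1)}\le\lambda_-(1-td^{-2/3})\big)\le Ce^{-t/2}\qquad(t>0).\tag{A.3}$$
We use moment recursions and a comparison with the complex case, as Ledoux (2007) does for largest eigenvalues.

Let $W_r$ and $\widehat W$ be standard real and complex Wishart matrices of size $r$ with $r+d$ degrees of freedom. Superpose independent spectra of $W_r$ and $W_{r+1}$. By Forrester and Rains (2001), the even-numbered points have the law of the spectrum of $\widehat W$. Moreover, $W_r^{-1}$ is distributed as a principal submatrix of $W_{r+1}^{-1}$. Together these facts give
$$\mathbb P(\lambda_{(1)}\le u)^2\le\mathbb P(\lambda_{\min}(\widehat W)\le u).$$

For $1\le k<d$, the moments $\mu_k=\mathbb E\operatorname{tr}\widehat W^k$ satisfy
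$$(k+2)\mu_{k+1}=(2k+1)(2r+d)\mu_k+(k-1)(k^2-d^2)\mu_{k-1},\qquad\mu_{-k-1}=\mu_k\prod_{j=-k}^k\frac1{d+j}.$$
The recursion is due to Haagerup and Thorbjørnsen (2003), and the reciprocity formula to Cunden et al. (2019). The last term in the recursion is nonpositive, so $\mu_k\le Crk^{-3/2}(4r+2d)^k$.

Take $k=\lfloor d^{2/3}\rfloor$. Then $\prod_{j=-k}^k(d+j)\ge cd^{2k+1}$. Since $(4r+2d)\lambda_-=d^2+\lambda_-^2$, we obtain
$$\lambda_-^{k+1}\mu_{-k-1}\le Cr/d^2\le C .$$
Markov's inequality proves (A.3). ∎

*Proof of Theorem 4.1.* Fix $s$ and put $x=(\sqrt n-\sqrt p)^2-1-s(\gamma/2)^{4/3}n^{-1/3}$. Then $\Gamma_x=(1+x)I$ and $\theta_x=1+x\to\gamma^2/4>0$. Also $(\sqrt N-\sqrt p)^2=(\sqrt n-\sqrt p)^2+O(n^{-1/2})$. Theorem 3.3 with $k=p$ and Lemma 2.1 give $\mathbb P(n\lambda_{\min}(\tilde\rho_n)>x)\to F_1(s)$. ∎

*Proof of Theorem 4.2.* The classical arcsine formulas for Gaussian copulas give $\Sigma_\tau=f(\Sigma)$ entrywise, where
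$$f(u)=\frac2\pi\arcsin\Big(2\sin\frac{\pi u}6\Big),\qquad f'(u)=\frac23\Big(1-3\tan^2\frac{\pi u}6\Big)^{-1/2}.$$
The second formula shows that $f(u)=\sum_{k\ge0}a_ku^{2k+1}$ on $[-1,1]$, with all $a_k>0$ and $\sum_ka_k=f(1)=1$. Writing $\circ$ for the entrywise product, we obtain
$$\theta-1=\frac3p\sum_{k\ge1}a_k\operatorname{tr}\big\{(\Sigma\circ\Sigma^{-1}-I)\,\Sigma^{\circ2k}\big\}.$$
Here $\Sigma\circ\Sigma^{-1}\ge I$ by Fiedler (1961), and $\Sigma^{\circ2k}>0$ by Schur's product theorem. So every term is nonnegative. Equality forces $\Sigma\circ\Sigma^{-1}=I$. Then $\operatorname{tr}\Sigma^{-1}=p=\operatorname{tr}\Sigma$, and hence $\Sigma=I$. ∎
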